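# An aggregating strategy for experts under unknown discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider prediction with $K$ experts when past losses are discounted and the predictor is not told how. We give one algorithm whose regret is bounded, for all horizons and all nonincreasing discount sequences at once, in terms of an explicit variational problem. A lower bound with the same leading term holds for every predictor with small undiscounted regret. For a discount factor $\gamma$ and horizon $N$, the leading term is $\sqrt{V/2}\,(\sqrt{\ln K+\Lambda}+\sqrt\Lambda)$, where $V=\sum_{i<N}\gamma^{2i}$ and $\Lambda=\frac12\ln(N/V)$.

## I. Introduction

Online predictors in changing environments are often judged by a discounted loss, in which the loss suffered $i$ rounds ago has weight $d_i$. The usual choice is $d_i=\gamma^i$, but other decreasing sequences are also studied (see [3, §2.11]). The appropriate sequence depends on how fast the best expert changes, and this is seldom known in advance. Below, $K$ is the number of experts, $N$ is the number of rounds, $H=\sum_{i<N}d_i$ and $V=\sum_{i<N}d_i^2\le H$.

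Raj and Kalyani [1] added a forgetting factor $\gamma$ to HEDGE (see [2]). Their main theorem bounds the discounted regret by $\sqrt{2H\ln K}+\ln K$. The algorithm is tuned to $\gamma$ and $N$, and the proof assumes that experts with larger weights have smaller instantaneous losses. Bounds of this order without the ordering assumption are due to Freund and Hsu [4] and to Chernov and Zhdanov [5], who obtain $\sqrt{H\ln K}$ at all times. Cesa-Bianchi et al. [6] treat monotone discounts through fixed share.

If both $d$ and $N$ are known, HEDGE on the rescaled losses gives $\sqrt{V\ln K/2}$ at time $N$. Without discounting, Cai et al. recently attained this leading term for an unknown horizon, with remainder $O(\sqrt{N\ln\ln K})$ (as reported in [7]).

Kapralov and Panigrahy [8] studied many discount factors simultaneously, and Zhang, Bombara and Yang [9] raised the question of an unknown factor in online convex optimization. Yang, Yang and Zhang [10] obtained $O(\sqrt{\ln N/(1-\gamma)})$ over a range of $\gamma$. In [11] they cover all nonincreasing discounts by averaging interval regret bounds (see [12], [13]). For experts, this reduction gives order $S\sqrt{\ln(KN)}$, where $S=\sum_i d_i/\sqrt{i+1}$. Aggarwal [14] showed, in a stochastic convex model, that interval guarantees carry a logarithmic cost when the full-horizon regret must remain optimal.

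This paper determines the cost of not knowing the discount, including its leading constant.

- A single algorithm has regret at most $(1+\varepsilon)\Gamma+O_\varepsilon(S)$ for every $N$ and every nonincreasing $d$, with no ordering assumption. The benchmark $\Gamma$ is computed from a convex minorant (Theorem V.4).
- For every $d$, the same $\Gamma$ is the leading term of a lower bound for predictors with a given undiscounted regret (Theorem VI.3 and Corollary VI.3.1).
- The regret is always at most $\sqrt{V\ln K/2}+O(\sqrt{V\ln 2N})$. For $d_i=(1+i/\sqrt N)^{-1/2}$ this improves the order obtained from [11] by a factor $\sqrt{\ln N}$.
- For fixed $K$, the best guarantee of the form $c\sqrt V$ that holds for all $\gamma$ and all times up to $N$ has $c=(1+o(1))\sqrt{\ln N}$.

Averaging interval bounds does not give the sharp constant even for exponential discounts. It turns a bound $c\sqrt h$ on intervals of length $h$ into about $c\sqrt{\pi V/2}$ when $1\ll V\ll N$.

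Several ingredients are borrowed. Stacking time scales and capping each correction come from [8], and dyadic blocks from [12]. The choice of prices follows defensive forecasting with Hoeffding supermartingales (see [5], [15]). We also use Page's CUSUM recursion [16] and Zinkevich's tracking analysis [17]. The variational problem has the form known from generalized random energy models (see [18]). The main new steps are the reinvestment of gains from long time scales in short ones, and an adversary whose drift is driven by the likelihood ratios used to analyse it.

Section II states the problem, and Section III defines and computes the benchmark. Section IV gives the algorithm. Sections V and VI prove the upper and lower bounds. Two auxiliary lemmas are proved in the appendices.

## II. Problem Formulation

There are $K\ge2$ experts. In round $n$ the predictor chooses a distribution $\mathbf p_n$ over them as a function of the past. It then observes an arbitrary loss vector $\mathbf l_n\in[0,1]^K$ and incurs the loss $\mathbf p_n\cdot\mathbf l_n$.

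A *discount* is a sequence $1=d_0\ge d_1\ge\dots\ge d_{N-1}\ge0$, and its index is called the *lag*. For $n\le N$ let
$$R_n(d)=\max_k\sum_{t=1}^n d_{n-t}\,(\mathbf p_t\cdot\mathbf l_t-l_t^k).$$
We write $R_n(\gamma)$ when $d_i=\gamma^i$. This is the objective of [1], and $R_n(1)$ is the undiscounted regret.

The algorithm has one optional parameter $T\in[1,\infty]$, the longest memory of interest. The choice $T=\infty$ uses no prior information. Put $\ln_+x=\max\{\ln x,0\}$, $T_N=\min\{N,T\}$, and
$$V=\sum_{i<N}d_i^2,\qquad S=\sum_{i<N}\frac{d_i}{\sqrt{\min\{i+1,T\}}},\qquad b_i=\frac12\ln_+\frac{T_N}{i+1}.$$
Monotonicity gives $d_i\sqrt{i+1}\le S$, and hence $1\le\sqrt V\le S$. The letter $C$ denotes absolute constants, and $C_\varepsilon$ denotes constants depending only on $\varepsilon$.

We use the following form of summation by parts. If $w_n\in[0,\bar w]$ is nondecreasing and $U_n\in[0,\bar U]$, then over any interval of rounds
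$$\Big|\sum_n w_n(U_{n-1}-U_n)\Big|\le\bar w\,\bar U.\tag{1}$$

## III. Benchmark Construction

For a nonnegative nonincreasing sequence $\alpha$, define
$$G[\alpha]=\max\Big\{\sum_i d_if_i\;:\;f_i\ge0,\ \ 2\sum_{j\ge i}f_j^2\le\alpha_i\text{ for all }i\Big\}.$$
For a number $a\ge0$ write $G_a=G[a+b]$. The benchmark is
$$\Gamma=G_0+G_{\ln K}.$$
One may read $f_i$ as a shift of a loss at lag $i$, and $2f_i^2$ as its large-deviation cost. The term $G_0$ measures how badly the currently trusted expert can do, and $G_{\ln K}$ how well the best of the others can do.

**Lemma III.1.** The functional $G$ is monotone, $G[c^2\alpha]=cG[\alpha]$ for $c\ge0$, and $G[a]=\sqrt{aV/2}$ for a constant sequence $a$. It is subadditive: $G[\alpha+\alpha']\le G[\alpha]+G[\alpha']$. If $\alpha_i=\frac12\ln_+(M/(i+1))$, then $G[\alpha]\le C\sqrt M$.

*Proof.* The first claims follow from the definition and Cauchy–Schwarz.

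Let $f$ be feasible for $\alpha+\alpha'$. Put $E_i=2\sum_{j\ge i}f_j^2$ and $E'_i=\max_{j\ge i}(E_j-\alpha_j)_+$, with $E'_N=0$. Then
$$E'_i\le\alpha'_i,\qquad E_i-E'_i\le\alpha_i,\qquad 0\le E'_i-E'_{i+1}\le2f_i^2.$$
Thus $f_i^2=u_i^2+u_i'^2$, with $u$ feasible for $\alpha$ and $u'$ feasible for $\alpha'$. Subadditivity follows from $f_i\le u_i+u_i'$.

For the last claim, $f_i=0$ when $i+1\ge M$. By Cauchy–Schwarz, the lags with $M2^{-s-1}\le i+1<M2^{-s}$ contribute at most $\sqrt{M2^{-s}(s+1)}$. Sum over $s\ge0$. ∎

To compute the benchmark, discard the lags with $d_i=0$ and let $v_i=\sum_{j\ge i}d_j^2$. Let $\psi$ be the greatest convex function on $[0,V]$ with $\psi(0)=0$ and $\psi(v_i)\le b_i$ for all $i$. Write its slope on $[v_{i+1},v_i]$ as $2\lambda_i^2$, so that $\lambda_0\ge\lambda_1\ge\dots\ge0$.

**Lemma III.2.** The sequence $f_i=\lambda_id_i$ attains $G_0$. For $a>0$, let $\tau>0$ solve $2\sum_i d_i^2(\tau^2-\lambda_i^2)_+=a$. Then $G_a=\sum_i d_i^2\max\{\lambda_i,\tau\}$. Moreover, there is a nonincreasing sequence $\rho_i\in[0,1]$ with
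$$\Gamma=\sum_i d_if_i(1+\rho_i)+\sigma\sqrt{\tfrac12\ln K},\qquad \sigma^2=\sum_i d_i^2(1-\rho_i^2).\tag{2}$$

*Proof.* We have $2\sum_{j\ge i}f_j^2=\psi(v_i)\le b_i$, with equality if $i=0$ or $\lambda_{i-1}>\lambda_i$. Let $\mu_i=\max\{\lambda_i,\tau\}$. Then $(\mu_id_i)$ is feasible for $a+b$, and its $i$th constraint is tight if $i=0$ or $\mu_{i-1}>\mu_i$. Setting $1/\mu_{-1}=0$, every feasible $g$ therefore satisfies
$$\sum_i\frac{g_i^2}{\mu_i}=\sum_i\Big(\frac1{\mu_i}-\frac1{\mu_{i-1}}\Big)\sum_{j\ge i}g_j^2\le\sum_i\mu_id_i^2.$$
Since $2d_ig_i\le\mu_id_i^2+g_i^2/\mu_i$, this proves the formula for $G_a$. Letting $a\downarrow0$ shows that $f$ attains $G_0$.

Now take $a=\ln K$ and $\rho_i=\lambda_i/\mu_i$, with $f_i=\rho_i=0$ on discarded lags. Then $\sigma^2=a/(2\tau^2)$, so $\sigma\sqrt{a/2}=\tau\sigma^2$. Equation (2) follows from $\lambda_i\rho_i+\tau(1-\rho_i^2)=\mu_i$. ∎

**Example.** Let $d_i=\gamma^i$ with $V\le T$, and put $\Lambda=\frac12\ln(T_N/V)$. Then
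$$\Big|G_a-\sqrt{V(a+\Lambda)/2}\Big|\le C\sqrt V,\qquad S\le4\sqrt V.\tag{3}$$
The bound on $S$ follows by splitting the sum at $i+1=V$ and using $\sum_i\gamma^i\le2V$. The upper bound on $G_a$ follows from Lemma III.1, because $b_i\le\Lambda+\frac12\ln_+(V/(i+1))$.

For the lower bound we may assume $L=a+\Lambda\ge1$. Put $x_i=(i+1)/V$, and note that $\sum_{j\ge i}d_j^2\le\gamma^{2i}V\le V/x_i$. Take $f_i=d_i\sqrt{L/(2V)}$ when $x_i\le2L$, and $f_i=0$ otherwise. This is feasible, since $a+b_i\ge L-\frac12\ln x_i$ and $L/x\le L-\frac12\ln x$ for $1\le x\le2L$. Its value is at least $(1-\frac1{2L})\sqrt{VL/2}$.

## IV. Adaptive Prediction

A *block* of level $j\ge0$ is a set of rounds $(a2^j,(a+1)2^j]$, with $a\ge0$ an integer. Level $j$ is *active* in round $n$ if $2^j\le n^2$. A block of length $h$ is therefore active except in fewer than $\sqrt h$ initial rounds.

Each block receives a distribution from the level above and corrects it. It keeps accounts $k=0,\dots,K$. Account $k\ge1$ bets that the loss of expert $k$ is below a price $m^-$. Account $0$ bets that the loss of the received distribution is above a price $m^+$. Let $\phi(s)=e^s-1-s$ for $s\ge0$, and $\phi(s)=0$ for $s<0$.

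**Algorithm 1: BLOCK**

*Parameters:* length $h=2^j$, $\beta=h^{-1/2}$, endowments $\kappa_0,\dots,\kappa_K>0$.

*Initialization:* $s_{k,r}=0$ and $\theta_{k,r}=\beta$ for $0\le k\le K$ and $0\le r\le\lceil j/2\rceil+2$.

In each active round:

1. Receive a distribution $\mathbf q$. Define
$$F_k(x)=\sqrt h\,\kappa_k\sum_r8^{-r}\phi\big(s_{k,r}+\theta_{k,r}x-\theta_{k,r}^2/8\big).$$
Put $A_k(m)=F_k(m)-F_k(m-1)$ for $k\ge1$, $A=\sum_{k\ge1}A_k$, and $B(m)=F_0(1-m)-F_0(-m)$.
2. Choose $m^-,m^+,v\in[0,1]$ such that
   - (a) $v\le A(m^-)$, with equality unless $m^-=0$;
   - (b) $v\le B(m^+)$, with equality unless $m^+=1$;
   - (c) $m^-\le m^+$, with equality unless $v=1$.
3. Output $q'_k=(1-v)q_k+vA_k(m^-)/A(m^-)$, or $\mathbf q'=\mathbf q$ if $v=0$.
4. Observe $\mathbf l$. Set $x^0=\mathbf q\cdot\mathbf l-m^+$, and $x^k=m^--l^k$ for $k\ge1$.
5. Update $s_{k,r}\leftarrow(s_{k,r}+\theta_{k,r}x^k-\theta_{k,r}^2/8)_+$. Then replace $\theta_{k,r}$ by the projection of $\theta_{k,r}+2^r\beta^2(x^k-\theta_{k,r}/4)$ onto $[\beta,2^r\beta]$.

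At the end of the block, return $Z_k=\kappa_k\sum_r8^{-r}\phi(s_{k,r})$.

Step 2 is always possible. The functions $A$ and $B$ are continuous and nonnegative, $A$ is nondecreasing, and $B$ is nonincreasing. Let $m_0=0$ if $A(0)\ge B(0)$. Otherwise let $m_0$ be a root of $A=B$ in $[0,1]$, or $m_0=1$ if there is none. Put $v=\min\{1,A(m_0),B(m_0)\}$. If $v<1$, take $m^\pm=m_0$. If $v=1$, lower $m^-$ from $m_0$ until $A(m^-)=1$ or $m^-=0$, and raise $m^+$ from $m_0$ until $B(m^+)=1$ or $m^+=1$.

The blocks are linked through their endowments. Write $I\to I'$ if $|I'|\le|I|$ and $I'$ lies within the $3|I|$ rounds that follow $I$. Let $\pi_0=1$ and $\pi_k=1/K$ for $k\ge1$. Define the nonincreasing function
$$\omega(x)=x^{-1/2}(1+\log_2x)^{-2}\ \text{ for }x\ge1,\qquad\omega(x)=1\ \text{ for }x<1.$$

**Algorithm 2: Aggregation with reinvestment**

1. In the first active round of each block $I'$, start a copy of BLOCK with
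$$\kappa_{I',k}=\pi_k\,\omega\Big(\frac{\min\{\max I',T\}}{|I'|}\Big)+\frac12\sum_{I\to I'}\omega\Big(\frac{|I|}{|I'|}\Big)Z_{I,k}.\tag{4}$$
2. In round $n$, give the uniform distribution to the highest active level. Going downward, the current block of level $j$ turns $\mathbf q_n^{j+1}$ into $\mathbf q_n^j$.
3. Predict $\mathbf p_n=\mathbf q_n^0$, and pass $\mathbf l_n$ to all active blocks.

The algorithm stores $O(K\log^2(2n))$ numbers. It solves at most three monotone scalar equations per level in each round.

## V. Regret Upper Bound

We first bound the cost of running the blocks, and then bound the gains of their accounts. The *wealth* of a block is $W=\sqrt h\sum_{k,r}\kappa_k8^{-r}\phi(s_{k,r})$. It starts at zero and ends at $\sqrt h\sum_kZ_k$.

**Lemma V.1.** At all times $0\le W\le4\sqrt h$. If $W$ and $W'$ are the wealth before and after a round, then
$$\mathbf q'\cdot\mathbf l-\mathbf q\cdot\mathbf l+(m^+-m^-)\le W-W'+\frac{\sum_k\kappa_k}{4\sqrt h}.\tag{5}$$

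*Proof.* Let $X$ have mean zero and range of length at most one. Hoeffding's lemma gives $\mathbb Ee^{\theta X}\le e^{\theta^2/8}$. Since $\phi(u)\le e^u-1-u$ for all real $u$,
$$\mathbb E\,\phi(s+\theta X-\theta^2/8)\le\phi(s)+\theta^2/8\qquad(s\ge0).\tag{6}$$
Let $Y^\pm$ be Bernoulli variables with means $m^\pm$. Bounding each convex function $F_k$ by its chord gives
$$F_k(x^k)\le\mathbb EF_k(m^--Y^-)+A_k(m^-)x^k\quad(k\ge1),$$
$$F_0(x^0)\le\mathbb EF_0(Y^+-m^+)+B(m^+)x^0.$$
Sum these inequalities. Using $W'=\sum_kF_k(x^k)$, (6), and $\sum_r8^{-r}\theta_{k,r}^2/8\le1/(4h)$, we obtain
$$W'-W-\frac{\sum_k\kappa_k}{4\sqrt h}\le\sum_{k\ge1}A_k(m^-)x^k+B(m^+)x^0.$$
If (a) is strict, then $x^k\le0$ for all $k\ge1$. If (b) is strict, then $x^0\le0$. So the right side does not decrease when the $A_k(m^-)$ are rescaled to have sum $v$ and $B(m^+)$ is replaced by $v$. It then equals $\mathbf q\cdot\mathbf l-\mathbf q'\cdot\mathbf l-v(m^+-m^-)$, and (c) gives (5).

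Next, $\phi'\ge\phi$ implies $\phi(u-\theta)\le e^{-\theta}\phi(u)$. Hence
$$F_k(x)-F_k(x-1)\ge(1-e^{-\beta})F_k(x)\ge\tfrac\beta2F_k(x).$$
If $m^->0$, the accounts $k\ge1$ hold at most $\sum_{k\ge1}F_k(m^-)\le2A(m^-)/\beta\le2\sqrt h$ after the round. If $m^-=0$, their wealth does not increase. The same argument with $B$ and $m^+$ bounds the wealth of account $0$ by $2\sqrt h$. ∎

In the next two lemmas, $I$ is a block of length $h$, and $w_n\in[0,w_I]$ is nondecreasing on $I$. We write $\|w\|_I^2=\sum_{n\in I}w_n^2$. Sums involving the variables $x_n^k$ of block $I$ run over its active rounds.

**Lemma V.2.** For every expert $k$,
$$\sum_{n\in I}w_n(\mathbf p_n\cdot\mathbf l_n-l_n^k)\le\sum_nw_n(x_n^0+x_n^k)+66\,w_I\sqrt h+\sum_{n\in I}\frac{3w_n}{\sqrt{\min\{n,T\}}}.$$

*Proof.* Regard the final wealth of each block $J$ as paid out in equal instalments over the next $3|J|$ rounds. Let $P_n^i$ be the total paid by level $i$ in round $n$. Let $U_n^i$ be the wealth of its current block plus its unpaid balances after round $n$. At most three blocks of a level pay in any round, so Lemma V.1 gives
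$$0\le P_n^i\le4\cdot2^{-i/2},\qquad0\le U_n^i\le16\cdot2^{i/2}.$$
At level $i$, the right side of (5) equals $U_{n-1}^i-U_n^i-P_n^i+c_n^i$, where $c_n^i$ denotes the last term of (5).

We bound $\sum_ic_n^i$ using (4). A finished block $J$ contributes only while it is paying, and its contribution is at most
$$\frac{\sum_kZ_{J,k}}{8\sqrt{|J|}}\sum_{s\ge0}(1+s)^{-2}\le\frac{\sum_kZ_{J,k}}{3\sqrt{|J|}}.$$
The right side is exactly its instalment. With $t=\min\{n,T\}$, the first term of (4) contributes at most $\frac12\sum_i2^{-i/2}\omega(t/2^i)\le3/\sqrt t$. Therefore $\sum_ic_n^i\le\sum_iP_n^i+3/\sqrt t$.

Let $I$ have level $j$ and prices $m_n^\pm$. In each of its active rounds,
$$\mathbf p_n\cdot\mathbf l_n-l_n^k=x_n^0+x_n^k+(m_n^+-m_n^-)+\sum_{i\le j}(\mathbf q_n^i-\mathbf q_n^{i+1})\cdot\mathbf l_n.$$
Apply (5) at the levels $i\le j$, dropping the nonnegative price differences for $i<j$. The right side is then at most
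$$x_n^0+x_n^k+\sum_{i\le j}(U_{n-1}^i-U_n^i)+\sum_{i>j}P_n^i+\frac3{\sqrt t}.$$
Here $\sum_{i\le j}U_n^i\le55\sqrt h$ and $\sum_{i>j}P_n^i\le10/\sqrt h$. Multiply by $w_n$, sum, and use (1). The inactive rounds add at most $w_I\sqrt h$. ∎

Define the *growth* of account $k$ in block $I$ as $\mathcal E_{I,k}=\ln_+(Z_{I,k}/\kappa_{I,k})$.

**Lemma V.3.** For $0\le k\le K$,
$$\sum_nw_nx_n^k\le\|w\|_I\sqrt{\mathcal E_{I,k}/2}+19\,w_I\sqrt h.$$

*Proof.* We may assume $w_I=1$ and $w\ne0$, and we drop the indices $I,k$. Fix $\eta\ge\beta$. Take the smallest $r$ with $\bar\theta=2^r\beta\ge\min\{\eta,4\}$, so that $2^r\le2\eta\sqrt h$. Let $\theta_n$ be the rates with this index, and let $s$ be the final value of $s_{k,r}$. Since $e^s\le2+2\phi(s)$,
$$s\le\mathcal E+r\ln8+\ln4.$$

First let $u_n\in[\beta,\bar\theta]$ be nondecreasing on a final segment of the active rounds. Step 5 gives $\sum(\theta_nx_n-\theta_n^2/8)\le s$ on this segment. Put $g_n=x_n-\theta_n/4$, so that $|g_n|\le3$. The projected gradient step satisfies
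$$(u_n-\theta_n)g_n\le\frac{\theta_n^2-\theta_{n+1}^2+2u_n(\theta_{n+1}-\theta_n)}{2\bar\theta\beta}+\frac92\bar\theta\beta.$$
By (1), the numerators sum to at most $3\bar\theta^2$. Concavity of $u\mapsto ux_n-u^2/8$ now gives
$$\sum(u_nx_n-u_n^2/8)\le s+6\bar\theta\sqrt h=s+6\cdot2^r.\tag{7}$$

Next let $u_n\in[0,\bar\theta]$ be nondecreasing on all active rounds. Draw $z$ uniformly from $(0,\beta)$, and set $\tilde u_n=\max\{u_n,\beta\}\mathbf 1\{u_n>z\}$. Then (7) applies to $\tilde u$ on its support. Also $\mathbb E\tilde u_n=u_n$ and $\mathbb E\tilde u_n^2\le u_n^2+\beta^2$. So (7) holds for $u$ with an additional term $1/8$.

Take $u_n=\min\{\eta w_n,4\}$. The function $ux_n-u^2/8$ is nonincreasing for $u\ge4$, so
$$\eta\sum w_nx_n-\frac{\eta^2}8\|w\|_I^2\le s+6\cdot2^r+\frac18\le\mathcal E+9\cdot2^r\le\mathcal E+18\eta\sqrt h.$$
Divide by $\eta$ and choose $\eta=\beta+\sqrt{8\mathcal E}/\|w\|_I$. ∎

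**Theorem V.4.** For every loss sequence, every $N$, every discount $d$ and every $\varepsilon\in(0,1]$, Algorithm 2 satisfies
$$R_N(d)\le\Gamma+2\varepsilon G_0+\Big(430+12\sqrt{\ln(5/\varepsilon)}\Big)S.$$
In particular, $R_N(d)\le(1+\varepsilon)\Gamma+C_\varepsilon S$. The algorithm does not depend on $N$, $d$ or $\varepsilon$.

*Proof.* Write $N=\sum_{j=0}^Jc_j2^j$ with $c_j\in\{1,2\}$. Partition the rounds into $c_j$ blocks of length $2^j$ for each $j$, longest first. A block of length $h$ is followed by at least $h-1$ and fewer than $3h$ rounds. So its lags $i=N-n$ satisfy $h\le i+1\le4h$, and $I\to I'$ whenever $I$ precedes $I'$ in the partition.

Take $w_n=d_{N-n}$ and $w_I=d_{|I|-1}$. Comparing a block of length $h$ with the terms of $S$ for $h/2<i+1\le h$ gives
$$\sum_I\frac{w_I|I|}{\sqrt{\min\{|I|,T\}}}\le4S.\tag{8}$$
The rearrangement inequality gives $\sum_nw_n/\sqrt{\min\{n,T\}}\le S$.

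Fix an account $k$. We show that its growths in different blocks share one budget. Let $I_1,\dots,I_m$ be any blocks of the partition with positive growth, in time order, with lengths $h_1\ge\dots\ge h_m$. By (4) and Lemma V.1,
$$\kappa_{I_1,k}\ge\pi_k\,\omega(T_N/h_1),\qquad\kappa_{I_{a+1},k}\ge\tfrac12\omega(h_a/h_{a+1})Z_{I_a,k},\qquad Z_{I_m,k}\le4.$$
The inequality $\ln(1+u)\le cu+\ln(1/c)$, with $c=\varepsilon^2/6$, yields
$$\ln\frac1{\omega(x)}\le\frac{1+\varepsilon^2}2\ln_+x+2\ln\frac6{\varepsilon^2}.$$
The sum of the growths therefore telescopes:
$$\sum_{a=1}^m\mathcal E_{I_a,k}\le\ln\frac1{\pi_k}+\frac{1+\varepsilon^2}2\ln\frac{\max\{T_N,h_1\}}{h_m}+2m\ln\frac{12}{\varepsilon^2}.\tag{9}$$
For every lag with $i+1\le4h_m$, the middle logarithm is at most $2b_i+\ln4+\ln_+(h_1/T_N)$. Define
$$\tilde{\mathcal E}_I=\big(\mathcal E_{I,k}-4\ln(5/\varepsilon)-\ln_+(|I|/T_N)\big)_+.$$
Given a lag $i$, apply (9) to the blocks that have $\tilde{\mathcal E}_I>0$ and contain some lag at least $i$. It shows that their values $\tilde{\mathcal E}_I$ sum to at most $\ln(1/\pi_k)+(1+\varepsilon^2)b_i$.

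On the lags of each block $I$, set $g_i=d_i\sqrt{\tilde{\mathcal E}_I/2}\,/\|w\|_I$, or $g_i=0$ if $\|w\|_I=0$. We have just shown that $g$ is feasible for the sequence $\ln(1/\pi_k)+(1+\varepsilon^2)b$. By Lemma III.1,
$$\sum_I\|w\|_I\sqrt{\tilde{\mathcal E}_I/2}=\sum_id_ig_i\le G_{\ln(1/\pi_k)}+\varepsilon G_0.\tag{10}$$

Now sum Lemma V.2 over the partition. Apply Lemma V.3 and (10) to account $0$ and to the account of the best expert. The main terms add up to $\Gamma+2\varepsilon G_0$. Since $\|w\|_I\le w_I\sqrt h$ for a block of length $h$, its remaining contribution is at most
$$w_I\sqrt h\,\Big(104+\sqrt{8\ln(5/\varepsilon)}+\sqrt{2\ln_+(h/T_N)}\Big)\le\Big(105+3\sqrt{\ln(5/\varepsilon)}\Big)\frac{w_Ih}{\sqrt{\min\{h,T\}}}.$$
Sum these using (8), and add $3S$ for the last term of Lemma V.2. ∎

**Corollary V.4.1.** For all $N$ and all $\gamma\in(0,1]$ with $V\le T$,
$$R_N(\gamma)\le\sqrt{V/2}\,\big(\sqrt{\ln K+\Lambda}+\sqrt\Lambda\big)+C\sqrt{V\ln(2+\Lambda)},\qquad\Lambda=\tfrac12\ln(T_N/V).$$

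*Proof.* Use (3) and $\varepsilon=1/(1+\Lambda)$. ∎

If $\gamma$ is known, as in [1], take $T=1/(1-\gamma^2)$. Then $(1-1/e)T_N\le V\le T$, and the bound is $\sqrt{V\ln K/2}+C\sqrt V$ at all times. Its leading term is at most half that of [1].

**Corollary V.4.2.** With $T=\infty$, for all $N$ and all discounts,
$$R_N(d)\le\sqrt{V\ln K/2}+C\sqrt{V\ln 2N}.$$

*Proof.* Take $\varepsilon=1$. Lemma III.1 gives $G_{\ln K}\le\sqrt{V\ln K/2}+G_0$ and $G_0\le\frac12\sqrt{V\ln N}$. Cauchy–Schwarz gives $S\le\sqrt{V(1+\ln N)}$. ∎

## VI. Regret Lower Bound

The adversary correlates the losses of experts $2,\dots,K$ negatively with the loss of expert $1$. The first lemma is a quantitative form of the classical estimate for random losses (see [3, §3.7]). The second provides one correlation pattern that fits many evaluation times.

**Lemma VI.1.** Let $X=\sum_tX_t$, where the $X_t$ are independent, have mean zero, and have ranges of length at most $2w_t\le2$, with $\sum_tw_t^2\le V$. The expected maximum of $K-1$ independent copies of $X$ is at least
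$$\sqrt{2\operatorname{Var}(X)\ln K}-8\sqrt V-2\ln K.$$

**Lemma VI.2.** Let $\rho$ and $\sigma$ be as in (2), and let $m\ge2$ be an integer. There are $\tilde\rho_1,\dots,\tilde\rho_N\in[0,1]$ and a set $\mathcal N$ of at least $m^{-2m-1}N$ rounds in $(N/2,N]$ such that every $n\in\mathcal N$ satisfies
$$\tilde\rho_{n-i}\ge\rho_i\quad(0\le i<n),\qquad\sum_{i<n}d_i^2(1-\tilde\rho_{n-i}^2)\ge\sigma^2-7V/m.$$

Applied to independent fair losses in $\{0,1\}$, Lemma VI.1 shows that every predictor has a loss sequence with
$$R_N(d)\ge\sqrt{V\ln K/2}-4\sqrt V-\ln K.\tag{11}$$

**Theorem VI.3.** For every $\varepsilon\in(0,1/4)$ there is $\delta\in(0,1/2)$ with the following property. Let $1\le T\le N/2$, and suppose a predictor guarantees $R_N(1)\le\delta N/\sqrt T$ on all loss sequences. Then for every discount $d$ there are $n\le N$ and losses in $\{0,1\}$ with
$$R_n(d)\ge(1-4\varepsilon)\Gamma-9S-2\varepsilon^{-1}\ln(KT).$$

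*Proof.* Take $f,\rho,\sigma$ from Lemma III.2, and $\tilde\rho,\mathcal N$ from Lemma VI.2 with $m=\lceil7/\varepsilon^2\rceil$. Put $L=\varepsilon^{-1/\varepsilon}$ and $\delta=\varepsilon m^{-2m-1}/L$. Let $D$ be the largest value of $R_n(d)$ over $n\le N$ and binary losses.

*Reduction to one sequence of signs.* Fix $\xi\in\{\pm1\}^N$. For $k\ge2$, draw independent signs $\zeta_t^k$ with mean $\tilde\rho_t$. Set
$$l_t^1=(1+\xi_t)/2,\qquad l_t^k=(1-\xi_t\zeta_t^k)/2.$$
Let $z_t=(1+\tilde\rho_t)/2$ and $a_t=z_t\,\mathbb E_\zeta[1-p_t^1]\in[0,z_t]$. The number $a_t$ depends only on $\xi_1,\dots,\xi_{t-1}$. The expected regret against expert $1$ in round $t$ is $-a_t\xi_t$, so
$$-\sum_{t\le N}a_t\xi_t\le\delta N/\sqrt T.\tag{12}$$
Also $l_t^1-l_t^k=z_t\xi_t+\xi_t(\zeta_t^k-\tilde\rho_t)/2$. Hence Lemmas VI.1 and VI.2 give, for every $\xi$ and every $n\in\mathcal N$,
$$D\ge\sum_{t\le n}d_{n-t}(z_t-a_t)\xi_t+(\sigma-\varepsilon\sqrt V)\sqrt{\tfrac12\ln K}-4\sqrt V-\ln K.\tag{13}$$

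*The law of the signs.* Let $\vartheta_i=2(1-\varepsilon)f_i$ if $f_i\le\varepsilon/4$, and $\vartheta_i=0$ otherwise. These numbers vanish for $i+1\ge T$. Put
$$\Theta=\sum_id_i\vartheta_i\le2G_0\le\Gamma,\qquad c=\frac1{L(1+\Theta)\sqrt T}.$$
We define a law $Q$ for $\xi$, together with processes $(M_{n,t})_{t\le n}$ for $n\in\mathcal N$, starting from $M_{n,0}=1$. Let $\vartheta_{n,t}=\vartheta_{n-t}$ if $M_{n,s-1}\le Le^{b_{n-s}}$ for all $s\le t$. Otherwise let $\vartheta_{n,t}=0$, and say that $M_n$ has stopped. Set
$$u_t=c\sum_{n\in\mathcal N,\,n\ge t}d_{n-t}\vartheta_{n,t}M_{n,t-1},\qquad\mathbb E_Q[\xi_t\mid\xi_1,\dots,\xi_{t-1}]=-u_t,$$
$$M_{n,t}=M_{n,t-1}\big(1+\vartheta_{n,t}(\xi_t+u_t)\big).$$
Since $e^{b_i}\le\sqrt T$, induction gives $0\le u_t\le1$, and every factor of $M_n$ lies in $[1-\varepsilon,1+\varepsilon]$. So $Q$ is well defined, and each $M_n$ is a positive $Q$-martingale with mean one. This fact and the stopping rule give
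$$\mathbb E_Qu_t\le\frac1{L\sqrt T},\qquad M_{n,t-1}\le2Le^{b_{n-t}}.\tag{14}$$
Let $Q_n$ be the law with density $M_{n,n}$ relative to $Q$.

*Stopping is unlikely under $Q_n$.* Let $Y$ be the factor of $M_n$ in round $t$. Conditionally on the past, Taylor's formula gives
$$\mathbb E_{Q_n}Y^\varepsilon=\mathbb E_QY^{1+\varepsilon}\le1+\frac{\varepsilon(1+\varepsilon)}{2(1-\varepsilon)}\vartheta_{n-t}^2\le\exp(2\varepsilon f_{n-t}^2).$$
Thus $M_{n,t}^\varepsilon\exp(-2\varepsilon\sum_{i\ge n-t}f_i^2)$ is a nonnegative $Q_n$-supermartingale starting at one. Because $f$ is feasible, $M_n$ stops only if this supermartingale exceeds $L^\varepsilon=1/\varepsilon$. By the maximal inequality, this has $Q_n$-probability at most $\varepsilon$.

*Averaging.* Under $Q_n$, the conditional mean of $\xi_t$ is
$$-u_t+\vartheta_{n,t}(1-u_t^2)\ge\vartheta_{n,t}-2u_t.$$
By (14),
$$\mathbb E_{Q_n}u_t=\mathbb E_Q[M_{n,t-1}u_t]\le\frac2{\sqrt{\min\{n-t+1,T\}}}.$$
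Since $0\le z_t-a_t\le1$, the sum in (13) has $Q_n$-expectation at least
$$(1-\varepsilon)\sum_id_i\vartheta_i\frac{1+\rho_i}2-4S-\sum_{t\le n}d_{n-t}\,\mathbb E_Q[a_t\vartheta_{n,t}M_{n,t-1}].\tag{15}$$
By the definition of $u_t$ and by (12), the average of the last sum over $n\in\mathcal N$ is
$$\frac1{c|\mathcal N|}\,\mathbb E_Q\sum_ta_tu_t\le\frac{\delta N}{c|\mathcal N|\sqrt T}\le\varepsilon(1+\Gamma).$$
The lags with $f_i>\varepsilon/4$ satisfy $\sum d_if_i\le\frac4\varepsilon\sum f_i^2\le\varepsilon^{-1}\ln T$. So the first term of (15) is at least
$$(1-2\varepsilon)\sum_id_if_i(1+\rho_i)-2\varepsilon^{-1}\ln T.$$
Take the $Q_n$-expectation of (13) and average over $n\in\mathcal N$. The theorem follows from (2), together with $\sqrt{V\ln K/2}\le\Gamma$ and $1\le\sqrt V\le S$. ∎

The two theorems determine the trade-off between undiscounted and discounted regret.

**Corollary VI.3.1.** There is an absolute constant $C_0$ such that the following holds. Let $C_0\sqrt{N\ln K}\le\bar R\le N$, and compute $\Gamma$ and $S$ with $T=(N/\bar R)^2$. Let $\varepsilon\in(0,1)$.

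1. One predictor guarantees both $R_N(1)\le\bar R$ and $R_n(d)\le(1+\varepsilon)\Gamma+C_\varepsilon S$, for all $d$ and all $n\le N$.
2. For every predictor guaranteeing $R_N(1)\le\bar R$ and every $d$, some loss sequence and some $n\le N$ give $R_n(d)\ge(1-\varepsilon)\Gamma-C_\varepsilon(S+\ln(KT))$.

*Proof.* By Lemma III.1, multiplying or dividing $T$ by $c\ge1$ changes $\Gamma$ by at most $\sqrt{V\ln c}$. It changes $S$ by a factor at most $\sqrt c$.

For part 1, run Algorithm 2 with parameter $cT$, where $c$ is a large absolute constant. If $C_0$ is large, then $cT\le N$. For $d\equiv1$ and this parameter, Lemma III.1 gives $G_0\le C\sqrt{cT}$, and $S\le3N/\sqrt{cT}$. Theorem V.4 then gives
$$R_N(1)\le\sqrt{N\ln K/2}+C\bar R/\sqrt c\le\bar R.$$
It also gives the bound on $R_n(d)$, since $\Gamma$ and $S$ do not increase when the horizon is shortened.

For part 2, take $\delta$ from Theorem VI.3 for $\varepsilon/4$. If $\delta^2T\ge1$, apply that theorem with parameter $\delta^2T$. Otherwise $\Gamma\le\sqrt{V\ln K/2}+C_\varepsilon\sqrt V$, and (11) applies. ∎

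**Corollary VI.3.2.** Suppose a predictor guarantees $R_N(1)\le\alpha\sqrt N$, where $\alpha\ge1$. Let $\gamma\in(0,1]$, $\varepsilon\in(0,1)$ and $\Lambda=\frac12\ln(N/V)$. Then some loss sequence and some $n\le N$ give
$$R_n(\gamma)\ge(1-\varepsilon)\sqrt{V/2}\,\big(\sqrt{\ln K+\Lambda}+\sqrt\Lambda\big)-C_\varepsilon\big(\sqrt{V\ln2\alpha}+\ln(KN)\big).$$
Let $c^*$ be the infimum of the numbers $c$ for which some predictor guarantees $R_n(\gamma)\le c\,(\sum_{i<n}\gamma^{2i})^{1/2}$ for all $\gamma\in(0,1]$ and $n\le N$. If $N\to\infty$ and $\ln K=N^{o(1)}$, then
$$c^*=\big(\tfrac12+o(1)\big)\Big(\sqrt{\ln N}+\sqrt{\ln(K^2N)}\Big).$$

*Proof.* Take $\delta$ for $\varepsilon/4$, and let $T=\delta^2N/\alpha^2$. If $V\le T$, use Theorem VI.3 and (3), noting that $\frac12\ln(T/V)=\Lambda-\ln(\alpha/\delta)$. If $V>T$, then $\Lambda<\ln(\alpha/\delta)$ and (11) suffices.

Corollary V.4.1 with $T=\infty$ gives the upper bound on $c^*$. For the lower bound it suffices to consider $c\le2\sqrt{\ln(KN)}$. Apply the first claim with $\alpha=2\sqrt{\ln(KN)}$ and with $\gamma$ chosen so that $V=\ln^2(KN)$. Then $\Lambda=(\frac12-o(1))\ln N$, and the error is $o(\sqrt{V\ln(KN)})$. Finally let $\varepsilon\to0$. ∎

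## VII. Concluding Remarks

We gave one aggregating strategy for all nonincreasing discounts and all horizons. Under the constraint on undiscounted regret in Corollary VI.3.1, it matches to leading order even a predictor that knows the discount, whenever $\Gamma$ dominates $S+\ln(KT)$. Nothing is assumed about the experts, so the strategy also applies to the pool of Markov predictors in [1].

The leading constant remains undetermined when $S$ is comparable to $\Gamma$, as for $d_i=(i+1)^{-1/2}$ with $K$ fixed. The numerical constant in the remainder of Theorem V.4 is large and has not been optimized. The gain in the leading term is therefore asymptotic, and we make no empirical claim.

## A. Proof of Lemma VI.1

Write $s^2=\operatorname{Var}X\le V$. The case $s=0$ is trivial, so assume $s>0$. Put $y=\sqrt{2\ln K}$ and $x=y-2-y^2/s$. We first show that
$$\mathbb P\big(X\ge(x-3)s\big)\ge\frac1{2K}.\tag{16}$$
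If $x\le0$, this follows from Chebyshev's inequality.

Otherwise $\lambda=x/s\le y/s-(y/s)^2\le1/4$. Let $\mathbb P'$ be the law with density $e^\ell=\prod_t(1+\lambda X_t)$. Under $\mathbb P'$ the $X_t$ remain independent, and $X$ has mean $xs$ and variance at most $3s^2/2$. For $|u|\le1/2$,
$$(1+u)\ln(1+u)\le u+u^2/2+|u|^3/2,\qquad(1+u)\ln^2(1+u)\le u^2.$$
So under $\mathbb P'$ the variable $\ell$ has mean at most $x^2/2+x^3/s$ and variance at most $x^2$. By Chebyshev's inequality, with $\mathbb P'$-probability at least $1-\frac16-\frac14>\frac12$, we have both $X\ge(x-3)s$ and
$$\ell\le x^2/2+x^3/s+2x\le\tfrac12(x+2+x^2/s)^2\le y^2/2.$$
Changing measure back proves (16).

By (16), the maximum of $K-1$ copies reaches $(x-3)s=sy-5s-y^2$ with probability at least $1-e^{-1/4}>1/5$. A function of independent variables that changes by at most $c_t$ when variable $t$ changes has variance at most $\frac14\sum_tc_t^2$ (see [19, Corollary 3.2]). Grouping the copies of $X_t$ into one variable shows that the maximum has variance at most $V$. By Chebyshev's inequality, its mean is at least
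$$sy-5s-y^2-\sqrt{5V}\ge sy-8\sqrt V-2\ln K.\qquad∎$$

## B. Proof of Lemma VI.2

For $a=1,\dots,m$, let $h_a$ be the number of lags with $\rho_i^2>(a-1)/m$. Since $\rho$ is nonincreasing,
$$\rho_i^2\le\frac1m\sum_a\mathbf 1\{i<h_a\}\le\rho_i^2+\frac1m.\tag{17}$$
If $h_a=0$, let $\chi_a\equiv0$. Otherwise let $\chi_a:\mathbb Z\to\{0,1\}$ have period $mh_a$, with one run of $h_a+\lfloor h_a/m\rfloor$ ones in each period. Shift these sequences independently and uniformly, and set $\tilde\rho_t^2=\frac1m\sum_a\chi_a(t)$.

Call $n$ *good* if, for each $a$ with $h_a>0$, a run of $\chi_a$ contains $(n-h_a,n]$. Each $n$ is good with probability at least $m^{-2m}$. Hence some choice of shifts makes at least $m^{-2m-1}N$ rounds in $(N-N/m,N]$ good. Fix these shifts, and let $\mathcal N$ be this set of rounds. For $n\in\mathcal N$, the first inequality in (17) gives $\tilde\rho_{n-i}\ge\rho_i$.

Fix $n\in\mathcal N$ and $a$ with $h_a>0$. Call a lag $i\ge h_a$ *extra* if $\chi_a(n-i)=1$. The run containing $n$ has at most $h_a/m$ extra lags. The $j$th earlier run has at most $2h_a$ lags, all at least $jmh_a/2$. So for every $i$, at most $5i/m$ extra lags lie in $[0,i]$.

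Since $d_i^2$ is nonincreasing, summation by parts bounds the sum of $d_i^2$ over the extra lags by $5V/m$. Together with (17), this gives
$$\sum_{i<n}d_i^2(\tilde\rho_{n-i}^2-\rho_i^2)\le6V/m.$$
Finally, $\sum_{i\ge n}d_i^2\le V/m$ because $N-n<N/m$. Adding the two bounds proves the lemma. ∎
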